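# Strong Separation of Unbounded Sets by Finite-Dimensional Approximation: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** López, Wu, Ling and Qi approximate the strong separation problem for two bounded subsets $F,G$ of a normed space $X$ by semi-infinite programs posed on finite-dimensional subspaces of $X^*$. We determine exactly how far boundedness can be weakened. The relevant condition is that $\operatorname{conv}(G-F)$ be bounded modulo finitely many functionals. If it holds, the optimal values converge for every sequence of subspaces approximating $X^*$ in norm, with an error linear in the distance from an optimal functional to the subspace. If it fails, then for any given sequence of subspaces, and for all linear perturbations of it outside a meager and Haar null set, every program has value zero, even when $F$ and $G$ can be strongly separated. This second statement holds in every normed space. We apply the results in $L_p$, $1<p<\infty$, and give a sharp stopping estimate for families of uniformly bounded variation in $L_2([a,b])$.

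*Keywords:* Strong separation, semi-infinite programming, unbounded convex sets, Haar null sets

*Mathematics Subject Classification:* 90C48, 46A22, 90C34

## 1. Introduction

Mathematical programming has been used to separate patterns since the work of Mangasarian [10] and Rosen [14]. When the patterns are functions, the separating functional ranges over an infinite-dimensional space and has to be discretized. The sets to be separated are often unbounded, as happens with order cones, epigraphs and balls of seminorms.

Throughout, $F$ and $G$ are nonempty subsets of a real normed space $X$. We write $\theta$ for the null vector, $\|\cdot\|_*$ for the norm of $X^*$, and $\mathbb B_E$ for the closed unit ball of a space $E$.

**Definition 1.1.** A functional $u\in X^*$ *strongly separates* $F$ and $G$ if $\inf_G u>\sup_F u$.

Such a functional exists exactly when the optimal value $v(P)$ of the following problem from [6] is negative:

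$$
\begin{array}{lll}
(P)&\text{Inf}&\beta-\alpha\\
&\text{s.t.}&u(y)+\alpha\le 0,\ y\in F,\\
&&u(z)+\beta\ge 0,\ z\in G,\\
&&u\in\mathbb B_{X^*},\ \alpha,\beta\in\mathbb R.
\end{array}
$$

Let $(E_n)$ be a sequence of finite-dimensional subspaces of $X^*$, and let $(P_n)$ be the semi-infinite program obtained by requiring $u\in\mathbb B_{E_n}$. Put $d_*(u,E)=\inf_{e\in E}\|u-e\|_*$ and consider the condition

$$
(C)\qquad d_*(u,E_n)\to0\quad\text{for every }u\in X^*.
$$

López, Wu, Ling and Qi proved the following in [8, Proposition 2.1].

**Theorem 1.2.** *If $F$ and $G$ are bounded and $(C)$ holds, then $v(P_n)\to v(P)$. If moreover no nonzero element of $\operatorname{span}(F\cup G)$ is annihilated by $E_{n_0}$, then $v(P_1)=\dots=v(P_{n_0})=0$ implies $v(P)=0$.*

The first assertion does not cover unbounded sets, and the hypothesis of the second forces $\operatorname{span}(F\cup G)$ to be finite-dimensional. We replace boundedness by a weaker condition $(W)$ and prove that it is the exact one. Suppose that $F$ and $G$ can be strongly separated and that $X^*$ is separable, as $(C)$ requires. Then $(W)$ is equivalent to convergence for every sequence satisfying $(C)$. It is also equivalent to a linear error estimate for all these sequences, and to the eventual validity, along each of them, of a weaker stopping hypothesis. Without $(W)$ the method breaks down completely: an arbitrarily small random perturbation of the subspaces almost surely makes all the optimal values zero.

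The geometric condition itself is not new. It says that $\operatorname{conv}(G-F)$ is finitely well-positioned in the sense of Marinacci and Montrucchio [11], who extended a notion of Adly, Ernst and Théra [1]. Our contribution is its role in the approximation of $(P)$. The question is modelled on one of Arendt, Chalendar and Eymard [2], who showed that a well-posed linear variational problem in Hilbert space has convergent Galerkin approximations along all approximating sequences exactly when its form is essentially coercive. Borwein and Lewis [3] studied failures of convergence for nested sequences of subspaces and convex sets in nonreflexive spaces. The failure found here occurs already in Hilbert space.

Our negative result uses sums of independent, finitely valued random vectors, a device from the study of Haar null convex sets by Matoušková [12] and Ravasini [13]. The additional difficulty is that one measure has to annihilate all finite-dimensional enlargements of a convex cone simultaneously. We overcome it with the separation argument behind Pietsch's domination theorem [5].

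Section 2 contains the dichotomy and the resulting characterization. Section 3 applies them to the algorithms of [8] in $L_p$ and ends with a stopping criterion.

## 2. Strong separation

Set $K:=\operatorname{conv}(G-F)$. Eliminating $\alpha$ and $\beta$, we see that $(P)$ is equivalent to

$$
(P')\qquad \text{Inf}\ \big\{-\inf_K u:\ u\in\mathbb B_{X^*}\big\}.
$$

For a finite-dimensional subspace $E\subset X^*$, define

$$
v(E):=\inf_{u\in\mathbb B_E}\big(-\inf_K u\big),\qquad |x|_E:=\max_{u\in\mathbb B_E}u(x).
$$

Thus $v(P_n)=v(E_n)$ and $v(P)\le v(E)\le0$. The function $|\cdot|_E$ is a seminorm bounded by $\|\cdot\|$. Our key condition is the following.

> $(W)$ There are a finite-dimensional subspace $V\subset X^*$ and constants $\rho,\kappa\ge0$ such that $\|x\|\le\rho+\kappa|x|_V$ for all $x\in K$.

Bounded sets satisfy $(W)$ with $V=\{\theta\}$ and $\kappa=0$. More generally, $(W)$ holds in each of these cases:

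- $F\cup G$ lies in the sum of a bounded set and a finite-dimensional subspace $L$. Choose $V$ so that $|\cdot|_V$ is a norm on $L$.
- There are $u_0\in X^*$ and $c\in\mathbb R$ with $u_0(x)\ge\|x\|-c$ on $G\cup(-F)$. Then $u_0(x)\ge\|x\|-2c$ on $K$, and we take $V=\mathbb Ru_0$.

For finite-dimensional subspaces $V,E\subset X^*$, put $\gamma(V,E):=\max_{w\in\mathbb B_V}d_*(w,E)$. Applying $(C)$ to a basis of $V$ shows that $(C)$ implies $\gamma(V,E_n)\to0$.

We denote by $\mathcal L(X^*)$ the Banach space of bounded operators on $X^*$. A subset of a Banach space is *Haar null* if it is contained in a Borel set all of whose translates are null for some fixed compactly supported Borel probability measure [4, 7]. A nonempty open set is not Haar null, since finitely many of its translates cover any compact set.

We need three lemmas. The first is the classical minimum norm duality [9].

**Lemma 2.1.** *One has $v(P)=-\inf_{x\in K}\|x\|$ and $v(E)=-\inf_{x\in K}|x|_E$, and $(P')$ has an optimal solution.*

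**Proof.** Let $p$ be $\|\cdot\|$ or $|\cdot|_E$, and let $B$ be $\mathbb B_{X^*}$ or $\mathbb B_E$, respectively. A linear functional $u$ lies in $B$ if and only if $u\le p$. Indeed, in the second case $u\le p$ forces $u$ to vanish on the common kernel of $E$, so $u\in E$. Hence $\inf_Ku\le r:=\inf_Kp$ for all $u\in B$.

If $r=0$, equality holds for $u=\theta$. If $r>0$, separate the open convex set $\{p<r\}$ from $K$. After scaling, we obtain $u$ with $u<r$ on $\{p<r\}$ and $u\ge r$ on $K$. The first property gives $u\le p$, so equality holds for this $u\in B$. □

In particular, consider the condition

$$
(S_E)\qquad \text{there is }\kappa\ge0\text{ such that }\|x\|\le\kappa|x|_E\text{ for all }x\in K.
$$

By Lemma 2.1 it yields $|v(P)|\le\kappa|v(E)|$, and hence the stopping criterion

$$
v(E)=0\ \Longrightarrow\ v(P)=0. \tag{1}
$$

The stopping hypothesis of Theorem 1.2 implies $(S_{E_{n_0}})$, because it makes $|\cdot|_{E_{n_0}}$ a norm on the finite-dimensional space $\operatorname{span}(F\cup G)$.

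**Lemma 2.2.** *Suppose that $(W)$ fails, and let $0<\eta<1$. There are $x_1,\dots,x_m\in K$ with $\|x_i\|\ge1/\eta$, and $\lambda_1,\dots,\lambda_m\ge0$ with sum $1$, such that*

$$
\sum_{i=1}^m\lambda_i\frac{|u(x_i)|}{\|x_i\|}\le\eta\|u\|_*\quad\text{for all }u\in X^*. \tag{2}
$$

**Proof.** The set $K_\eta:=\{x\in K:\|x\|\ge1/\eta\}$ is nonempty, since $K$ is unbounded. Let $\Omega$ be $\mathbb B_{X^*}$ with the weak\* topology. For $x\in K_\eta$ define $\psi_x\in C(\Omega)$ by $\psi_x(u)=|u(x)|/\|x\|$.

Suppose the conclusion is false. Then the convex hull of the functions $\psi_x$ misses the open ball of radius $\eta$ about the origin of $C(\Omega)$. The Hahn–Banach and Riesz theorems give a signed measure of norm one whose integral against every $\psi_x$ is at least $\eta$. Its total variation $\nu$ is a probability measure with the same property, because $\psi_x\ge0$. Define

$$
\langle x,x'\rangle:=\int_\Omega u(x)u(x')\,d\nu(u),\qquad q(x):=\langle x,x\rangle^{1/2}\le\|x\|.
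$$

By the Cauchy–Schwarz inequality, $q(x)\ge\eta\|x\|$ on $K_\eta$. Therefore

$$
\eta\|x\|\le1+q(x)\quad\text{for all }x\in K. \tag{3}
$$

Since $(W)$ fails, for every finite-dimensional $V$ and every $\varepsilon>0$ there is $x\in K$ with $\varepsilon\|x\|>1+|x|_V$. Also, $\langle\cdot,y\rangle\in\mathbb B_{X^*}$ whenever $\|y\|=1$. We can thus choose $x_k\in K$ recursively so that, with $r_k=\|x_k\|$ and $y_k=x_k/r_k$,

$$
r_k\ge2^k/\eta,\qquad|\langle y_k,y_i\rangle|\le2^{-k}\quad(i<k).
$$

Let $\Lambda$ be any set of $\ell$ positive integers, and put

$$
z=\frac1\ell\sum_{k\in\Lambda}y_k,\qquad\tau=\frac1\ell\sum_{k\in\Lambda}\frac1{r_k}\le\frac1\ell .
$$

The point $z/\tau$ is a convex combination of the $x_k$, so it belongs to $K$. Moreover,

$$
q(z)^2\le\frac1{\ell^2}\Big(\ell+2\sum_{k\ge1}(k-1)2^{-k}\Big)=\frac{\ell+2}{\ell^2}\le\frac3\ell .
$$

Applying (3) to $z/\tau$, we get

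$$
\eta\|z\|\le\tau+q(z)\le\frac1\ell+\sqrt{\frac3\ell}. \tag{4}
$$

It follows that $u(y_k)\to0$ for every $u\in X^*$. Otherwise, after changing the sign of $u$ if necessary, we would have $u(y_k)\ge c>0$ for infinitely many $k$. Taking $\Lambda$ among these indices gives $c\le\|u\|_*\|z\|$, which contradicts (4) for large $\ell$.

Dominated convergence now yields $q(y_k)\to0$. But $x_k\in K_\eta$, so $q(y_k)\ge\eta$ for all $k$, a contradiction. □

Next we introduce the closed convex sets $A_j$ and the cone $D$ given by

$$
A_j:=\{u\in X^*:\inf_Ku\ge-j\},\qquad D:=\bigcup_{j=1}^\infty A_j .
$$

If $E\cap D=\{\theta\}$, then $v(E)=0$. For finite-dimensional $V$, the set $D+V$ is the union of the closed sets $A_j+j\mathbb B_V$, so it is Borel.

**Lemma 2.3.** *Suppose that $(W)$ fails. There are a compact metrizable probability space $(\Sigma,\mathbb P)$ and a norm-continuous map $g:\Sigma\to\mathbb B_{X^*}$ such that, for every finite-dimensional subspace $V\subset X^*$,*

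$$
\mathbb P(g\in D+V)=\mathbb P(-g\in D+V)=0.
$$

**Proof.** For each $n\ge1$, apply Lemma 2.2 with $\eta=4^{-n}$. This gives points $x_{n,i}$ and weights $\lambda_{n,i}$, $1\le i\le m_n$. Put $y_{n,i}=x_{n,i}/\|x_{n,i}\|$, and choose $f_{n,i}\in\mathbb B_{X^*}$ with $f_{n,i}(y_{n,i})=1$. Equip $\Sigma=\prod_n\{1,\dots,m_n\}$ with the product of the probability vectors $(\lambda_{n,i})_i$, and define

$$
g(\omega):=\sum_{n=1}^\infty(-2)^{-n}f_{n,\omega_n}.
$$

The series converges uniformly, so $g$ is continuous, and $\|g\|_*\le1$.

Fix $V$, $j\ge1$ and $s\in\{-1,1\}$. It suffices to show that the event $\mathcal E=\{sg\in A_j+j\mathbb B_V\}$ is null. Choose $w_1,\dots,w_r\in V$ such that every element of $\mathbb B_V$ is a combination of them with coefficients in $[-1,1]$. Then $|x|_V\le\sum_l|w_l(x)|$ for all $x$. Put $c_V=\sum_l\|w_l\|_*$.

Take any $n$ with $s(-1)^n=-1$, and write

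$$
y=y_{n,\omega_n},\qquad h=g-(-2)^{-n}f_{n,\omega_n}.
$$

The random functional $h$ is independent of $\omega_n$, and $\|h\|_*\le1$. Hence (2) gives

$$
\mathbb E|h(y)|\le4^{-n},\qquad\mathbb E|y|_V\le c_V4^{-n}. \tag{5}
$$

Since $\|x_{n,i}\|\ge4^n$, every $u\in A_j$ satisfies $u(y)\ge-j4^{-n}$. On $\mathcal E$ we therefore have

$$
-2^{-n}+s\,h(y)=s\,g(y)\ge-j4^{-n}-j|y|_V,
$$

and so $2^{-n}\le|h(y)|+j|y|_V+j4^{-n}$. By (5) and Markov's inequality,

$$
\mathbb P(\mathcal E)\le2^{-n}(1+jc_V+j).
$$

Letting $n\to\infty$ through the integers of the chosen parity gives $\mathbb P(\mathcal E)=0$. □

We can now prove the main result.

**Theorem 2.4.** *Let $F,G$ be nonempty subsets of a normed space $X$, let $(E_n)$ be any sequence of finite-dimensional subspaces of $X^*$, and let $\overline u$ be optimal for $(P')$.*

*(i) Suppose that $(W)$ holds with $V,\rho,\kappa$. Whenever $2\kappa\gamma(V,E_n)\le1$,*

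$$
0\le v(P_n)-v(P)\le2\big(\rho+(\kappa+1)|v(P)|\big)\,d_*(\overline u,E_n). \tag{6}
$$

*If $(C)$ holds, then (6) is valid for all large $n$, and $v(P_n)\to v(P)$.*

*(ii) Suppose that $(W)$ fails. Then the set*

$$
\mathcal T:=\{T\in\mathcal L(X^*):\ v(TE_n)<0\text{ for some }n\}
$$

*is meager and Haar null. Moreover, there is a random compact operator $N$ on $X^*$, with $\|N\|\le1$, such that for each $T\in\mathcal L(X^*)$ and each $t\ne0$, almost surely*

$$
v\big((T+tN)E_n\big)=0\quad\text{for all }n. \tag{7}
$$

**Proof.** (i) Write $E=E_n$ and $\gamma=\gamma(V,E)$. Given $w\in\mathbb B_{X^*}$, decompose it as a nearest point of $E$ plus a remainder. This gives

$$
w(x)\le\big(1+d_*(w,E)\big)|x|_E+d_*(w,E)\|x\|\quad(x\in X). \tag{8}
$$

Taking the maximum over $w\in\mathbb B_V$, we obtain $|x|_V\le(1+\gamma)|x|_E+\gamma\|x\|$. We insert this in $(W)$ and use $2\kappa\gamma\le1$ to get

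$$
\|x\|\le2\rho+(2\kappa+1)|x|_E\quad(x\in K). \tag{9}
$$

Let $\delta=d_*(\overline u,E)$. Since $\overline u\ge|v(P)|$ on $K$, inequalities (8) and (9) give

$$
|v(P)|\le|x|_E+\delta\big(2\rho+(2\kappa+2)|x|_E\big)\quad(x\in K).
$$

Take the infimum over $x\in K$. Lemma 2.1 and the inequality $|v(E)|\le|v(P)|$ then yield (6). Under $(C)$, both $\gamma(V,E_n)$ and $d_*(\overline u,E_n)$ tend to zero, which proves the last assertion of (i).

(ii) Define

$$
\mathcal B_{n,j}:=\{T\in\mathcal L(X^*):\ Tu\in A_j\text{ for some }u\in E_n\text{ with }\|u\|_*=1\},\qquad\mathcal B:=\bigcup_{n,j}\mathcal B_{n,j}.
$$

Each $\mathcal B_{n,j}$ is closed, because $A_j$ is closed and the unit sphere of $E_n$ is compact. If $T\notin\mathcal B$, then $TE_n\cap D=\{\theta\}$ for all $n$. Hence $\mathcal T\subset\mathcal B$.

As each $E_n$ is finite-dimensional, there is a sequence $(\xi_i)$ in $\mathbb B_X$ such that no nonzero element of $\bigcup_nE_n$ vanishes at every $\xi_i$. Let $g_1,g_2,\dots$ be independent copies of the map $g$ of Lemma 2.3, defined on the coordinates of $\Sigma^{\mathbb N}$. Put

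$$
Nu:=\sum_{i=1}^\infty2^{-i}u(\xi_i)\,g_i\qquad(u\in X^*).
$$

This is a compact operator of norm at most one. It depends continuously, in operator norm, on the point of the compact space $\Sigma^{\mathbb N}$. Its law is therefore a compactly supported Borel probability measure on $\mathcal L(X^*)$.

Fix $T$ and $t\neq0$. For $n,i\ge1$, consider the event

$$
\mathcal E_{n,i}:=\{(T+tN)u\in D\text{ for some }u\in E_n\text{ with }u(\xi_i)\ne0\}.
$$

It is Borel. Indeed, it is the union over $j$ of the closed sets on which $(T+tN)u\in A_j$ for some $u\in\mathbb B_{E_n}$ with $|u(\xi_i)|\ge1/j$.

Let $N_i$ be the operator obtained by deleting the $i$-th term from $N$, and put $V_{n,i}:=(T+tN_i)E_n$. This finite-dimensional subspace depends only on the coordinates other than the $i$-th. On $\mathcal E_{n,i}$ there is $u\in E_n$ with $u(\xi_i)\ne0$ and

$$
t\,2^{-i}u(\xi_i)\,g_i\in D+V_{n,i}.
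$$

Since $D$ is a cone, either $g_i$ or $-g_i$ belongs to $D+V_{n,i}$. For fixed values of the other coordinates, this has probability zero by Lemma 2.3. By Fubini's theorem, $\mathcal E_{n,i}$ is null.

By the choice of $(\xi_i)$, the event $\{T+tN\in\mathcal B\}$ is contained in $\bigcup_{n,i}\mathcal E_{n,i}$, so it is null as well. This proves (7). Taking $t=1$ and letting $T$ vary shows that $\mathcal B$ is Haar null. The closed sets $\mathcal B_{n,j}$ consequently have empty interior, and $\mathcal B$ is meager. □

**Corollary 2.5.** *Suppose that $(E_n)$ satisfies $(C)$ and that $v(P)<0$. Let $\overline u$ be optimal for $(P')$. The following statements are equivalent.*

*(a) Condition $(W)$ holds.*

*(b) One has $v(E_n')\to v(P)$ for every sequence $(E'_n)$ satisfying $(C)$.*

*(c) There is $c>0$ such that, for every sequence $(E_n')$ satisfying $(C)$, one has $v(E_n')-v(P)\le c\,d_*(\overline u,E'_n)$ for all large $n$.*

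*(d) For every sequence $(E_n')$ satisfying $(C)$, the stopping hypothesis $(S_{E'_n})$ holds for all large $n$.*

*(e) The set $\mathcal T$ is not meager.*

*(f) The set $\mathcal T$ is not Haar null.*

**Proof.** Theorem 2.4(i) gives (a)⇒(c), and (c)⇒(b) is immediate.

If $T$ is invertible, then $d_*(u,TE_n)\le\|T\|\,d_*(T^{-1}u,E_n)$, so $(TE_n)$ satisfies $(C)$. Under (b), the set $\mathcal T$ therefore contains the nonempty open set of invertible operators. This gives (e) and (f). Each of (e) and (f) implies (a), by Theorem 2.4(ii).

Clearly (d)⇒(a). Conversely, assume (a) and let $(E_n')$ satisfy $(C)$. For large $n$, inequality (9) holds with $E=E'_n$. For large $n$ we also have $|x|_{E_n'}\ge|v(E_n')|\ge|v(P)|/2$ on $K$. Hence

$$
\|x\|\le\Big(\frac{4\rho}{|v(P)|}+2\kappa+1\Big)|x|_{E_n'}\quad(x\in K),
$$

which is (d). □

**Remark 2.6.** Suppose that $(W)$ fails and $(E_n)$ satisfies $(C)$. Taking $T=I$ and $0<t<1$ in (7) produces a sequence that still satisfies $(C)$ and returns only zeros. It has the same dimensions as $(E_n)$, it is nested if $(E_n)$ is, and it is generated by a Schauder basis if $(E_n)$ is. The theorem does not assert that *every* sequence fails; see Example 3.2.

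**Remark 2.7.** The dichotomy is also exact when $X^*$ is not separable. In any normed space, if $v(P)<0$, then $(W)$ holds if and only if some finite-dimensional $E$ satisfies $v(TE)<0$ for all $T$ near $I$. Sufficiency follows from Theorem 2.4(ii) with $E_n=E$. For necessity, take $E=V+\mathbb R\overline u$. Both $\gamma(V,TE)$ and $d_*(\overline u,TE)$ are at most $\|T-I\|$, so (6) applies.

**Remark 2.8.** Condition $(C)$ cannot be weakened, even for bounded sets. Suppose that $\|u\|_*=1$ and $d_*(u,E_n)>\delta>0$ for infinitely many $n$. Take $F=\{\theta\}$ and $G=\{x\in\mathbb B_X:u(x)\ge\delta\}$, so that $v(P)\le-\delta$. By the Hahn–Banach theorem, $d_*(u,E_n)$ is the norm of $u$ on the common kernel of $E_n$. For the indices in question $G$ meets this kernel, and thus $v(P_n)=0$.

**Remark 2.9.** For bounded sets, a linear estimate like (6) is implicit in the proof of [8, Proposition 2.1]. The order cannot be improved. In a Hilbert space let $\|\overline u\|=1$, $F=\{\theta\}$ and $G=\{x:\|x\|\le2,\ \langle\overline u,x\rangle\ge1\}$, so that $v(P)=-1$. Suppose that $\delta=d_*(\overline u,E)\in(0,1/2]$. Write $\overline u=ce+\delta f$, with unit vectors $e\in E$ and $f\perp E$, and $c=\sqrt{1-\delta^2}$. The point $x=\overline u-\sqrt3(\delta e-cf)$ lies in $G$, and $|x|_E=c-\sqrt3\delta$. Hence $v(E)-v(P)\ge\sqrt3\,\delta$.

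## 3. Strong separation in $L_p(\mathbb X,\mathcal A,\mu)$

Let $1<p<\infty$ and $1/p+1/q=1$, and assume that $\mu$ is $\sigma$-finite and $\mathcal A$ is countably generated. Algorithms (A) and (B) of [8] solve $(P_1),(P_2),\dots$ in turn and stop at the first negative value.

In Algorithm (A), $E_k\subset L_q$ is spanned by the characteristic functions of the first $k$ sets of finite measure in a suitable countable generating algebra. In Algorithm (B), $\mathbb X=[a,b]$ and $E_k$ consists of the step functions on $k$ equal subintervals. Both sequences satisfy $(C)$, as shown in the proofs of [8, Propositions 3.1 and 3.2].

Here we keep the subspaces fixed and perturb the data instead.

**Proposition 3.1.** *Let $F,G\subset L_p(\mathbb X,\mathcal A,\mu)$ be nonempty and strongly separable, and fix one of the two algorithms.*

*(i) If $(W)$ holds, the algorithm stops on the pair $(SF,SG)$ for every invertible $S\in\mathcal L(L_p)$.*

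*(ii) If $(W)$ fails, the algorithm never stops on $(SF,SG)$, for all $S\in\mathcal L(L_p)$ outside a meager and Haar null set.*

**Proof.** Since $\inf_{SK}u=\inf_KS^*u$, the algorithm stops on $(SF,SG)$ exactly when $v(S^*E_k)<0$ for some $k$. If $S$ is invertible, then $(S^*E_k)$ satisfies $(C)$, and (i) follows from Theorem 2.4(i). By reflexivity, $S\mapsto S^*$ is a linear isometry of $\mathcal L(L_p)$ onto $\mathcal L(L_q)$. Hence (ii) follows from Theorem 2.4(ii). □

The next example shows that case (ii) occurs for a very simple pair.

**Example 3.2.** In $L_p([0,1])$, let $F=\{0\}$ and $G=\{h:h\ge1\text{ a.e.}\}$. Algorithm (B) stops at once, with $v(P_1)=v(P)=-1$.

However, $(W)$ fails. The unit vectors $y_k=k^{1/p}\mathbf 1_{[0,1/k]}$ converge weakly to zero, so $|y_k|_V\to0$ for every finite-dimensional $V$. Applied to $1+ky_k\in K$, condition $(W)$ would give $k\le\rho+\kappa(1+k|y_k|_V)$, which is false for large $k$.

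Consequently, for each $\varepsilon\in(0,1)$ there is $S$ with $\|S-I\|<\varepsilon$ such that Algorithm (B) returns zero forever on $(\{0\},SG)$. Yet the convex set $SG$ lies at distance at least $1-\varepsilon$ from the origin.

We finish with functions of bounded variation. Let $\mathbb V(h)$ be the infimum of the total variations on $[a,b]$ of the representatives of $h$. The exact stopping criterion in [8, Proposition 3.11] needs a uniform lower bound on the linear combinations of a basis of $\operatorname{span}(F\cup G)$. Without that assumption, and without boundedness, one can still stop at any prescribed tolerance.

**Proposition 3.3 (Stopping criterion).** *Let $F,G\subset L_2([a,b])$ be nonempty, with $\mathbb V(h)\le M$ for all $h\in F\cup G$. The values computed by Algorithm (B) satisfy*

$$
v(P_k)^2\le v(P)^2\le v(P_k)^2+\frac{(b-a)M^2}{k}. \tag{10}
$$

*In particular, if $k\ge(b-a)M^2/\varepsilon^2$ and $v(P_k)=0$, then $|v(P)|\le\varepsilon$. For each $k$ and $M$, some such pair gives equality on the right of (10).*

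**Proof.** Let $\Pi$ be the orthogonal projection onto $E_k$, so that $|x|_{E_k}=\|\Pi x\|$. Since $\mathbb V$ is a seminorm, $\mathbb V(x)\le2M$ for $x\in K$. Let $o_i$ be the essential oscillation of $x$ on the $i$-th subinterval. Then $\sum_io_i\le2M$. On that subinterval, $x$ is almost everywhere within $o_i/2$ of a constant. Therefore

$$
\|x\|^2-|x|_{E_k}^2=\|x-\Pi x\|^2\le\frac{b-a}{4k}\sum_{i=1}^ko_i^2\le\frac{(b-a)M^2}{k}.
$$

Lemma 2.1 now gives (10).

For equality, let $t_0$ be the midpoint of the first subinterval, and take $h(t)=\frac M2\operatorname{sign}(t-t_0)$, $F=\{-h\}$ and $G=\{h\}$. Then $v(P)^2=(b-a)M^2$ and $v(P_k)^2=(b-a)M^2(1-1/k)$. □
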